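# Almost isometric regularization by hyperplane cuts and convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the intersections with half-spaces and convex hulls with points, performed in any order inside $\mathbb R^n$, that are needed to build a convex body up to a factor $1+\varepsilon$, where $\varepsilon\le 1/4$. For the Euclidean ball the answer is $\pi/\sqrt{2\varepsilon}+O(n\log(1/\varepsilon))$. In every fixed dimension the leading term is thus that of the disc, whereas either operation alone requires $\varepsilon^{-(n-1)/2}$ steps, in order of magnitude. In fixed dimension we also find the exact order when only $r$ rounds of like operations are allowed: for the ball when $r\le\varepsilon^{-1/2}$, and for every $C^3$ body of positive curvature when $r\le\varepsilon^{-1/6}$. On the other hand, alternation gains nothing in order for the worst symmetric body, and for a small fixed $\varepsilon$ the product of two balls of equal dimension requires exponentially many operations.

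## 1 Introduction

This paper is about polytopes built by alternating two operations. A *cut* replaces a compact convex set $L\subset\mathbb R^n$ by $L\cap H$, where $H$ is a closed half-space. A *point addition* replaces $L$ by $\operatorname{conv}(L\cup\{p\})$. A *construction of length $N$* is a sequence
$$\emptyset=K_0,\ K_1,\ \dots,\ K_N=P$$
in which each set is obtained from the previous one by one operation. A *round* is a maximal block of consecutive operations of the same kind.

Let $K$ be a convex body with $0$ in its interior. We denote by $\nu(K,\varepsilon)$ the least length of a construction such that
$$K\subset P\subset(1+\varepsilon)K,$$
and by $\nu_r(K,\varepsilon)$ the least length when at most $r$ rounds are allowed.

Throughout, $n\ge2$ and $0<\varepsilon\le1/4$. We write $(\cdot,\cdot)$, $|\cdot|$ and $D=D_n$ for the scalar product, the Euclidean norm and the Euclidean unit ball. The gauge of $K$ is $\|\cdot\|_K$ and its polar is $K^\circ$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

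With one round, the problem is that of approximation by a polytope with few vertices. In fixed dimension, $O(\varepsilon^{-(n-1)/2})$ vertices or facets suffice [B-I], [D], and this order is necessary for smooth bodies of positive curvature [S]. Our main result is that, for the ball, alternation removes the dimension from the exponent and even from the leading constant.

**Theorem:** *For all $n\ge 2$ and $0<\varepsilon\le 1/4$,*
$$\max\Big\{\frac{\pi}{\sqrt{2\varepsilon}},\ c\,n\log\frac1\varepsilon\Big\}\ \le\ \nu(D,\varepsilon)\ \le\ \frac{\pi}{\sqrt{2\varepsilon}}+C\,n\log\frac1\varepsilon .$$
*The number of operations on the right also suffices to transform any convex body with $0$ in its interior into a body between $D$ and $(1+\varepsilon)D$, keeping $0$ in the interior at every step.*

Our starting point is the work of Milman and Pajor [M-P]. They showed that a body in $M$-position is transformed, by a small proportion of $n$ random cuts followed by as many random point additions, into a body isomorphic to the convex hull of a ball and those points. We ask how far the same two operations can go in the almost isometric regime. Our operations are chosen, not random. For Minkowski symmetrizations the corresponding question was treated by Klartag [K], who showed that $Cn\log(1/\varepsilon)$ of them suffice.

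The closest earlier result is due to Ben-Tal and Nemirovski [B-N]: the ball is within $1+\varepsilon$ of a *projection* of a polytope with $Cn\log(1/\varepsilon)$ facets, and this is optimal. We use their construction, in the form of the reflection relations of Kaibel and Pashkovich [K-P]. Every construction of length $N$ yields a projection of a polytope with at most $N$ facets. The Theorem therefore says that the auxiliary dimensions in [B-N] can be dispensed with, and it identifies the price. See [B-V] for other ways of measuring the complexity of a convex body, and [G-H-K] for recent subexponential approximations of the ball in the weaker sense of volume.

In Section 5 we show that the gain is not peculiar to the ball. If $K$ is of class $C^3$ with positive curvature, then $\nu_r(K,\varepsilon)$ has the exact order
$$r^{\,2-n}\,\varepsilon^{-(n-1)/2}$$
for $r\le\varepsilon^{-1/6}$, with constants depending on $K$. For the ball this holds up to $r=\varepsilon^{-1/2}$, which joins the classical estimate to the Theorem.

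Section 6 gives the limits of the method. We prove that
$$\nu(D_m\times D_m,\varepsilon)\ge(c/\varepsilon)^{(m-1)/24},$$
although the cylinder over this body needs only $Cm\log(1/\varepsilon)$ operations. In particular, projections can be exponentially more economical than constructions. We also prove that in fixed dimension the worst symmetric body still needs $\varepsilon^{-(n-1)/2}$ operations, in order of magnitude.

## 2 Preliminaries

For bodies with $0$ in their interior, polarity exchanges the addition of $p$ with the cut by $\{(x,p)\le1\}$.

We use two standard estimates for the normalized measure on $S^{n-1}$. A cap of angular radius $\theta\le\pi/2$ has measure at most $\sin^{n-1}\theta$. For $\rho\le1$, the cap $\{z:|z-e|\le\rho\}$ has measure between $(c\rho)^{n-1}$ and $(C\rho)^{n-1}$.

**Lemma 1** *The result of a construction of length $N$ is a linear image of a polytope defined by $N$ inequalities and one equation. In particular it has at most $2^N$ vertices.*

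**Proof:** Let $I$ be the set of times $t$ at which a point $p_t$ is added. Write the cut at a time $s\notin I$ as $\{a_s\ge0\}$, with $a_s$ affine. By induction on $N$, the set $K_N$ consists of the sums $\sum_{t\in I}\lambda_tp_t$ with
$$\lambda_t\ge0,\qquad \sum_{t\in I}\lambda_t=1,\qquad \sum_{t\in I,\ t<s}\lambda_t\,a_s(p_t)\ge0\quad(s\notin I).$$
The preimages of distinct vertices of $K_N$ are distinct faces of this polytope. $\square$

A *system* is a finite family $\mathcal U$ of disjoint closed caps of $S^{n-1}$. Radius zero is allowed, and a cap of angular radius at least $\pi$ is the whole sphere. The *size* of $\mathcal U$ is the sum of the angular radii. Put
$$d_{\mathcal U}(u,v)=\sup_f\,\big(f(u)-f(v)\big),$$
where $f$ runs over the functions that are 1-Lipschitz for the geodesic distance and constant on each cap of $\mathcal U$. This is a pseudometric. The next lemma uses the familiar device of growing and merging balls (see for example [Sa]).

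**Lemma 2** *Let $\mathcal U$ be a system, $u\in S^{n-1}$ and $s\ge0$. There is a system $\mathcal U'$, whose size exceeds that of $\mathcal U$ by at most $s$, such that $d_{\mathcal U'}\le d_{\mathcal U}$ and one cap of $\mathcal U'$ contains $\{v:d_{\mathcal U}(u,v)\le s\}$.*

**Proof:** Start from the cap of $\mathcal U$ containing $u$, or from $\{u\}$ if there is none, and increase its radius at unit speed. Whenever it meets another cap, replace the two by a cap containing both, whose radius is the sum of their radii. Repeat this replacement as long as necessary.

Let $f(v)$ be the first time at which the growing cap contains $v$. Then $f$ is 1-Lipschitz, constant on each cap of $\mathcal U$, and $f(u)=0$. Hence $f(v)\le d_{\mathcal U}(u,v)$. Take for $\mathcal U'$ the system at time $s$. Each cap of $\mathcal U$ lies in a cap of $\mathcal U'$, so $d_{\mathcal U'}\le d_{\mathcal U}$. $\square$

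## 3 Undoing an operation

Our lower bounds are obtained by running a construction backwards.

For a polytope $L$ with non-empty interior, let $\Gamma(L)$ be the following graph. Its nodes are the vertices of $L$ and the half-spaces defining the facets of $L$. A vertex is joined to a half-space when it lies on its boundary.

Suppose that one operation turns $L$ into $L'\ne L$, and that both have non-empty interior. The half-space or point used is a node $\omega$ of $\Gamma(L')$. We call a node *common* if it belongs to both graphs, *old* if it belongs only to $\Gamma(L)$, and *new* if it belongs only to $\Gamma(L')$. Adjacency between common nodes is the same in both graphs.

**Lemma 3** *There is at least one old node. Every new node is within distance $1$ of $\omega$ in $\Gamma(L')$. Every common node adjacent to an old node is within distance $2$ of $\omega$ in $\Gamma(L')$.*

**Proof:** By polarity about an interior point, we may assume that $L'=L\cap H$. Some vertex of $L$ lies outside $H$. The only new facet is $H$, and new vertices lie on $\partial H$.

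A common facet containing an old vertex meets $L'\cap\partial H$ in a non-empty face, so it shares a vertex of $L'$ with $H$. An old facet does not meet the interior of $H$, so a common vertex on it lies on $\partial H$. $\square$

Suppose that $P=K_N$ has non-empty interior. Let $t_0$ be the least index such that $K_{t_0},\dots,K_N$ all have non-empty interior. Then $K_{t_0}$ is a pyramid over $K_{t_0-1}$. Consequently
$$t_0\ge n+1,\ \text{ and every node of }\Gamma(K_{t_0})\text{ is within distance }3\text{ of the apex.}\tag{1}$$

**Lemma 4** *Let $P$ have non-empty interior and be built by $N$ operations in at most $r$ rounds. If $\Gamma(P)$ has $M\ge2$ nodes at mutual distances at least $24r$, then $N\ge Mr$.*

**Proof:** Say that a function on a graph is *flat* at a node if it is constant on the ball of radius $2$ around it. In the situation of Lemma 3, let $f$ be 1-Lipschitz on $\Gamma(L')$ and flat at $\omega$. Transfer it to $\Gamma(L)$ by giving the old nodes the value $f(\omega)$. If an edge has an old endpoint, both endpoints then have the value $f(\omega)$. So the transferred function is 1-Lipschitz, has the same range, and is still flat at every common node where it was flat.

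Let $v_1,\dots,v_M$ be the given nodes, and put $f_i=(12r-\operatorname{dist}(v_i,\cdot))_+$. These functions have minimum $0$, maximum $12r$ and disjoint supports. We carry them back to $\Gamma(K_{t_0})$ one round at a time.

After discarding redundant operations, every operation of the round changes the polytope, and its node $\omega$ survives until the end of the round. Replace $f_i$ by $g_i\circ f_i$, where $g_i(s)$ is the Lebesgue measure of
$$[0,s]\setminus\bigcup_\omega\,[f_i(\omega)-2,\ f_i(\omega)+2]$$
and $\omega$ runs over the operations of the round. The new functions are flat at all these nodes, so they can be transferred through the whole round. Their supports remain disjoint.

The maximum of $f_i$ has decreased by at most $2$, plus $4$ for each $\omega$ with $f_i(\omega)>0$. Charge such an operation to $i$. No operation is charged twice. By (1), the maximum of $f_i$ on $\Gamma(K_{t_0})$ is at most $6$. If $N_i$ operations are charged to $i$ in all, then $12r\le6+2r+4N_i$, whence $N_i\ge r$. $\square$

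The next lemma says that if the later operations keep away from a boundary point and its supporting hyperplane, then this part of the boundary was already in place.

**Lemma 5** *Let $\|\cdot\|$ be a norm with unit ball $B$, and let $0<\kappa\le1\le\Lambda$ and $\varepsilon\le\kappa^3/(16\Lambda)$. Let $x\in P=K_N$, and let $a$ be a 1-Lipschitz affine function with $a(x)=0$ and $a\ge-\varepsilon$ on $P$. Suppose that every half-space used after time $t$ contains $x+\kappa B$, and that every point $p$ added after time $t$ satisfies*
$$a(p)\ge\kappa(1+\|p-x\|).\tag{2}$$
*Then $K_t\neq\emptyset$, and:*

*1) If $a'$ is affine and 1-Lipschitz, $a'(x)=0$ and $a'\ge-\varepsilon$ on $P$, then $a'(y)\ge-4\varepsilon\kappa^{-2}(1+\|y-x\|)$ for all $y\in K_t$.*

*2) Every $x'\in P$ with $a(x')=0$ and $1+\|x'-x\|\le\Lambda$ is within distance $16\Lambda^2\varepsilon\kappa^{-3}$ of $K_t$.*

**Proof:** For $s\ge t$ we have $K_s\cap(x+\kappa B)\subset P$. Consider the convex cone with apex $x$
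$$W=\{y:a(y)\le-\kappa\|y-x\|\}.$$
Every point of $W\cap P$ is within $\varepsilon/\kappa\le\kappa/2$ of $x$.

For $s=N,\dots,t$ we find $x_s\in K_s\cap W$ with $\|x_s-x\|\le\varepsilon/\kappa$. Put $x_N=x$. If operation $s$ is a cut, put $x_{s-1}=x_s$. If it adds $p$, then $p\notin W$, so $x_s=(1-\lambda)y+\lambda p$ with $y\in K_{s-1}$ and $\lambda<1$. By (2), $2x-p\in W$, and therefore $y\in W$. The segment $[x_s,y]$ lies in $K_s\cap W$, so those of its points that are within $\kappa$ of $x$ are within $\varepsilon/\kappa$ of $x$. By connectedness the whole segment is within $\varepsilon/\kappa$ of $x$. Put $x_{s-1}=y$.

1) Let $y\in K_t$ and $\eta=\kappa/(2+2\|y-x\|)$. The point $(1-\eta)x_t+\eta y$ belongs to $K_t\cap(x+\kappa B)\subset P$. Hence $-\varepsilon\le\varepsilon/\kappa+\eta\,a'(y)$, which gives the claim.

2) We may assume that some point is added after time $t$. Write $x'=(1-\eta)y+\eta q$, where $y\in K_t$ and $q$ is a convex combination of such points. Then $q$ satisfies (2). Put $\tau=4\varepsilon\kappa^{-2}\le\kappa/(4\Lambda)$ and $s=\eta(1+\|q-x\|)$. We have $(1-\eta)(1+\|y-x\|)\le\Lambda+s$, so 1) gives
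$$0=a(x')\ge\kappa s-\tau(\Lambda+s).$$
Thus $\eta\le s\le2\tau\Lambda/\kappa\le1/2$, and
$$\|y-x'\|=\frac{\eta}{1-\eta}\|x'-q\|\le2\Lambda s\le16\Lambda^2\varepsilon\kappa^{-3}.\qquad\square$$

## 4 Regularization to the Euclidean ball

We first build an $(n-1)$-dimensional ball, using the remaining dimension as working space.

**Lemma 6** *Let $L$ be a compact convex subset of a hyperplane $e^\perp$, with $|e|=1$ and $0\in L$. Let $v\in e^\perp$ be a unit vector with $(x,v)\ge0$ on $L$. Let $L^*$ be the convex hull of $L$ and its mirror image in $v^\perp$, and let $U$ be the reflection exchanging $v$ and $e$. For every $\eta\in(0,1)$, eight operations turn $L$ into a set $L'$ with $(1-\eta)^2\,UL^*\subset L'\subset UL^*$.*

**Proof:** Add the points $\pm Re$, and cut by the two half-spaces $\pm(x,e)\le(x,v)$. Then add $\pm Rv$, and cut by the two half-spaces $\pm(x,v)\le0$.

If the two pairs of point additions were replaced by Minkowski addition of the lines $\mathbb Re$ and $\mathbb Rv$, the result would be
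$$\{y+be:\ y\perp e,v,\ \ y+av\in L\text{ for some }a\ge|b|\}=UL^*.$$
For a convex set $A$ containing $0$,
$$(1-\eta)\big(A+[-\eta R,\eta R]\,e\big)\subset\operatorname{conv}(A\cup\{\pm Re\})\subset A+\mathbb Re,$$
and likewise for $v$. The four half-spaces are cones, so the claim follows for large $R$. $\square$

**Lemma 7** *There is a construction in $\mathbb R^n$, of length at most $Cn\log(1/\varepsilon)$, of a set $L\subset\mathbb R^{n-1}$ with $(1-\varepsilon^2)D_{n-1}\subset L\subset D_{n-1}$. Its first step adds the point $0$, and all its half-spaces contain $0$.*

**Proof:** We follow [B-N] and [K-P]. By Lemma 6, the step $L\mapsto L^*$ costs eight operations, up to an isometry and an arbitrarily small loss. It is therefore enough to count these steps in $\mathbb R^{n-1}$. One isometry applied to the whole construction puts the result in the prescribed hyperplane.

Let a set lie in $\{x_i\ge0,\ x_j=0\}$, and let $\beta=2^{-l}\pi/2$. Apply the step successively to the $l$ mirrors
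$$\{x_i\sin\gamma=x_j\cos\gamma\},\qquad\gamma=\beta,\ 2\beta,\ 4\beta,\ \dots,\ \pi/4.$$
Each time, the current set lies on one side of the mirror. The result is the convex hull of the images of the set under the rotations of the $(i,j)$-plane through the angles $0,2\beta,4\beta,6\beta,\dots,\pi/2$. We call this *splitting* the coordinate $i$.

Let $D_I^+$ be the non-negative part of the unit ball of $\mathbb R^I$. Split several distinct coordinates of $D_I^+$ with the same angle $\beta$, and let $J$ be the enlarged set of coordinates. The result lies between $\cos\beta\cdot D_J^+$ and $D_J^+$. Indeed, in each of the planes concerned, a vector $y$ of the positive quadrant is a convex combination of two vectors on consecutive rays, having the same length, at most $|y|/\cos\beta$.

Start from the segment $[0,e_1]$ and put $G=\lceil\log_2(n-1)\rceil$. For $g=1,\dots,G$, split at most $2^{g-1}$ coordinates, so that all $n-1$ are in use at the end. At stage $g$ use the largest admissible angle $\beta_g\le\varepsilon2^{g-G-1}$. Finally apply the step to the $n-1$ coordinate mirrors. We have $\prod\cos\beta_g\ge1-\varepsilon^2/6$, and the number of steps is at most
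$$n-1+C\sum_{g\le G}2^{g}\big(\log(1/\varepsilon)+G-g\big)\le Cn\log(1/\varepsilon).\qquad\square$$

We now prove the main result.

**Theorem 8** *Let $\theta=\arccos\frac1{1+\varepsilon}$. Then*
$$\max\Big\{\frac\pi\theta,\ \frac{n-1}2\log_2\frac1{2\varepsilon}\Big\}\le\nu(D,\varepsilon)\le\frac\pi\theta+Cn\log\frac1\varepsilon .$$
*The upper bound also holds when one starts from any convex body with $0$ in its interior and keeps $0$ in the interior at every step.*

Since $0\le\pi/\theta-\pi/\sqrt{2\varepsilon}\le C$, this contains the Theorem of the Introduction.

**Proof:** *Upper bound.* Let $L$ be given by Lemma 7. For a compact convex set $\Omega\subset\mathbb R^2$ symmetric about the vertical axis, put
$$\Omega[L]=\{(sx,z):\ (s,z)\in\Omega,\ s\ge0,\ x\in L\}\subset\mathbb R^{n-1}\times\mathbb R .$$
This set is convex. The map $\Omega\mapsto\Omega[L]$ commutes with horizontal cuts and with the addition of points of the vertical axis.

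Let $M$ be a multiple of $4$, and let $\Pi$ be the regular $M$-gon inscribed in the unit circle with a vertex at $(1,0)$. We build $\Pi$ from its horizontal diameter, which corresponds to $L$. Take the edges of the first quadrant in ascending order. For each of them, add the point where its line meets the vertical axis, and then cut at the height of its upper endpoint. This produces the upper half of $\Pi$, and the lower half is produced in the same way. After $M$ operations we have $\Pi[L]$, and
$$(1-\varepsilon^2)\cos(\pi/M)\,D\subset\Pi[L]\subset D .$$

Define $\theta'$ by $(1-\varepsilon^2)\cos\theta'=\cos\theta$. Both angles are of order $\sqrt\varepsilon$, and $\theta-\theta'\le C\varepsilon^{3/2}$. So we can choose $M$ with $\pi/\theta'<M\le\pi/\theta+C$. After a dilation, the result contains $D$ and lies in the interior of $(1+\varepsilon)D$.

Now start from a body with $0$ in its interior. Use $n+1$ cuts to reduce it to $\eta\Delta$, where $\Delta$ is a fixed simplex with $0$ in its interior and $\eta$ is small. Then run the construction above with every half-space enlarged by $\eta$. All the sets have $0$ in their interior. By induction and compactness, they decrease to those of the original construction as $\eta\downarrow0$. So a small $\eta$ gives the last assertion.

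*Lower bound.* Let $D\subset P\subset(1+\varepsilon)D$. Map each vertex $x$ of $P$ to $x/|x|$, and each facet to its outer unit normal. This defines $\varphi_N:\Gamma(P)\to S^{n-1}$.

If $u$ is an outer unit normal at a boundary point $x$, then $(x,u)\ge1$ and $|x|\le1+\varepsilon$. Hence the angle between $x$ and $u$ is at most $\theta$. So adjacent nodes have images at distance at most $\theta$, and the caps of radius $\theta$ around the images of the vertices cover the sphere. Since $\sin^2\theta\le2\varepsilon$, Lemma 1 gives $2^N\ge(2\varepsilon)^{-(n-1)/2}$.

It remains to show that $N\ge\pi/\theta$. If $n=2$, an operation increases the number of vertices by at most one, and $P$ has at least $\pi/\theta$ vertices. Let $n\ge3$, and discard the operations that change nothing. For $t=N,\dots,t_0$ we define a system $\mathcal U_t$, of size at most $(N-t)\theta$, and a map $\varphi_t:\Gamma(K_t)\to S^{n-1}$, such that for the pseudometric $d_{\mathcal U_t}$:

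(a) adjacent nodes have images at distance at most $\theta$;

(b) every point of the sphere is within $\theta$ of the image of $\varphi_t$.

We start with $\mathcal U_N=\emptyset$. Given $\mathcal U_t$ and $\varphi_t$, let $\omega$ be the node of operation $t$. Apply Lemma 2 with $u=\varphi_t(\omega)$ and $s=\theta$, and call the resulting system $\mathcal U_{t-1}$. Let $\varphi_{t-1}$ agree with $\varphi_t$ on common nodes and send old nodes to $u$.

In the new pseudometric, the images of $\omega$ and of all its neighbours are at distance zero from $u$. By Lemma 3, a common node adjacent to an old node therefore has its image within $\theta$ of $u$. This proves (a). The images of the new nodes are at distance zero from $u$, which is the image of an old node. This proves (b).

By (1), the whole sphere is within $d_{\mathcal U_{t_0}}$-distance $4\theta$ of the image of the apex. One more application of Lemma 2 gives a system of size at most $(N-t_0+4)\theta$, one of whose caps is the whole sphere. Hence $\pi\le(N-n+3)\theta\le N\theta$. $\square$

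**Remark:** The lower bound may be read as follows. In any dimension, a body built by $N$ operations cannot lie between two concentric homothetic ellipsoids of ratio less than $\min\{5/4,\,1/\cos(\pi/N)\}$. The number $1/\cos(\pi/N)$ is the ratio for the regular $N$-gon.

## 5 Regularization of smooth bodies

The last part of the preceding construction can be performed in a small cap. There it contracts the error, whatever the shape of the body to which it is applied.

Let $e$ be a unit vector, $0<\rho\le1$, $k\ge1$ an integer and $\theta=\rho/k$. The *sweep* with axis $e$, radius $\rho$ and $k$ steps is the following sequence. For $j=k,\dots,1$, cut by $\{(x,e)\le\cos j\theta\}$ and then add the point
$$\frac{\cos(\theta/2)}{\cos((j-\frac12)\theta)}\,e .$$
Finally cut by $\{(x,e)\le1\}$. The *polar sweep* is the sequence of the polar operations, in the same order.

**Lemma 9** *Let $L'$ be obtained from $L$ by a sweep or a polar sweep. Other operations may be interleaved, provided that all the bodies have $0$ in their interior and each additional half-space contains the points of $(1+\rho^2)D$ at angle at most $\rho$ from $e$.*

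*Let $u,u'$ be unit vectors on the same meridian, at angles $\phi<\rho$ and $\rho$ from $e$. If $\|u'\|_L\le1+\delta$ with $\delta\ge0$, then*
$$\|u\|_{L'}\le1+\theta^2+\delta\,\frac{\sin\phi}{\sin\rho}.$$

**Proof:** Mark on the meridian the points at angles $k\theta,\dots,\theta,0$ from $e$. Let $u'=y_0,y_1,\dots,y_l=e$ be the vertices of a polygonal arc: for the sweep, the arc inscribed at the marked points, and for the polar sweep, the arc circumscribed at them. Let $h_i$ be the distance from $y_i$ to the axis.

In both cases the added points $p_0,p_1,\dots$ are, in order, the points where the lines $y_iy_{i+1}$ meet the axis. Thus
$$y_{i+1}=\frac{h_{i+1}}{h_i}\,y_i+\Big(1-\frac{h_{i+1}}{h_i}\Big)p_i .$$
All the half-spaces contain $y_0$, and those used after the addition of $p_i$ contain $y_{i+1}$. By induction, $\|y_i\|_{L'}\le1+\delta h_i/\sin\rho$.

Finally, $u=\lambda y_i+\lambda'y_{i+1}$ for some $i$, with $\lambda,\lambda'\ge0$. Here $\lambda+\lambda'\le1/\cos(\theta/2)\le1+\theta^2$ and $\lambda h_i+\lambda'h_{i+1}=\sin\phi$. $\square$

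**Theorem 10** *Let $K$ be a convex body with $0$ in its interior, whose boundary is of class $C^3$ and has positive Gauss curvature. For $1\le r\le\varepsilon^{-1/6}$,*
$$c(K)\,r^{2-n}\varepsilon^{-(n-1)/2}\le\nu_r(K,\varepsilon)\le C(K)\,r^{2-n}\varepsilon^{-(n-1)/2}.$$
*The lower bound holds for all $r\le\varepsilon^{-1/2}$, and so does the upper bound if $K=D$.*

**Proof:** In this proof all constants depend on $K$, and we may assume that $\varepsilon$ is small. For $w\in\partial K$, let $w^*\in\partial K^\circ$ be the point with $(w,w^*)=1$. The map $w\mapsto w^*$ is bi-Lipschitz, and
$$c|x-w|^2\le1-(x,w^*)\le C|x-w|^2\qquad(x,w\in\partial K).\tag{3}$$

*Lower bound.* Let $K\subset P\subset(1+\varepsilon)K$. Map each vertex of $P$ radially to $\partial K$, and each facet to the point of $\partial K$ with the same outer normal. By (3), adjacent nodes have images at distance at most $C\sqrt\varepsilon$, and the images form a $C\sqrt\varepsilon$-net of $\partial K$.

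Let $r_0=\lfloor c/\sqrt\varepsilon\rfloor$ with $c$ small. If $r\le r_0$, the graph $\Gamma(P)$ therefore has at least $\max\{2,\,c'(r\sqrt\varepsilon)^{1-n}\}$ nodes at mutual distances at least $24r$. Lemma 4 gives the bound.

The case $r=r_0$ also shows that every construction has length greater than $r_0$, since one of length at most $r_0$ has at most $r_0$ rounds. This covers the range $r_0<r\le\varepsilon^{-1/2}$.

*Upper bound.* The Hessian of $\frac12\|\cdot\|_K^2$ at $w\in\partial K$ is positive definite. It defines a centred ellipsoid $A_wD$ having second order contact with $K$ at $w=A_we$, where $e$ is a fixed unit vector. The linear maps $A_w^{\pm1}$ are uniformly bounded. By Legendre duality, $K^\circ$ is also of class $C^3$ with positive curvature, and the polar ellipsoid has second order contact with it at $w^*$.

Let $\rho$ be small, and let $V_w$ be the image under $A_w$ of the open cone of angle $\rho$ around $e$. Put $\eta=\rho^3$, or $\eta=0$ if $K=D$. On the closure of $V_w$, the gauges of $K$ and $A_wD$ agree up to a factor $1+C\eta$.

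The *sweep at $w$* is the image under $A_w$ of the sweep with axis $e$ and radius $\rho$. Its half-spaces have the form $\{(x,w^*)\le s\}$ with $s\ge\cos\rho$. Moreover
$$(x,w^*)\le(1+C\eta)\cos\rho\qquad\text{for }x\in K\setminus V_w.\tag{4}$$
Indeed, this holds where the segment $[w,x]$ leaves $V_w$, and $(\cdot,w^*)$ does not increase along that segment.

Choose $c_0$ so that $V_w$ contains all points of $\partial K$ within $c_0\rho$ of $w$, and likewise for $K^\circ$. Take a maximal $c_1\rho$-separated set of *centres* in $\partial K$. Here $c_1$ is so small that the centres and their polar points are $(c_0\rho/2)$-nets of $\partial K$ and $\partial K^\circ$. There are at most $C\rho^{1-n}$ centres.

Divide them into a bounded number of classes, each of them $C_1\rho$-separated with $C_1$ large. We perform the sweeps of one class in parallel, in $2k+1$ rounds. By (3), if $C_1$ is large enough, the cones of a class have no common non-zero boundary or interior point. For the same reason, the half-spaces of each sweep satisfy the interleaving condition of Lemma 9 for all the others.

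Put $E_L(x)=(\|x\|_L-1)_+$ for $x\in\partial K$. Suppose that $E_L\le1$, and let $L'$ be the result of the sweeps of one class. We claim that for every $x\in\partial K$ there is $x'\in\partial K$, at distance at least $c_0\rho$ from all centres of the class, such that
$$E_{L'}(x)\le e^{-c|x-x'|/\rho}\,E_L(x')+C(\rho^2k^{-2}+\eta).\tag{5}$$

If $x$ lies in none of the cones, take $x'=x$ and use (4). Otherwise $x$ is a multiple of $A_wu$ for some centre $w$. With the notation of Lemma 9, take $x'$ on the ray of $A_wu'$. Then (5) follows from that lemma, because $|x-x'|\le C(\rho-\phi)$ and $\sin\phi/\sin\rho\le e^{-(\rho-\phi)/(2\rho)}$.

Now go through all the classes, and follow $x$ backwards by means of (5). Some centre is within $c_0\rho/2$ of $x$, and after the step for its class the point is at distance at least $c_0\rho$ from that centre. So the total displacement is at least $c_0\rho/2$. Hence $\max E$ is multiplied by a constant less than $1$, up to the additive error in (5). Repeating this a bounded number of times, we obtain
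$$\max E_{L'}\le\tfrac18\max E_L+C(\rho^2k^{-2}+\eta)\tag{6}$$
with $Ck$ rounds and $Ck\rho^{1-n}$ operations. The polar bodies undergo polar sweeps, so the same argument gives (6) for the excess of $L^\circ$ on $\partial K^\circ$.

Start from the convex hull of the centres. By (3), both of its excesses are at most $C\rho^2$. Apply (6) with $k=1,2,4,\dots,2^J$. The excesses stay below $C\rho^2\le1$ throughout, and at the end they are at most
$$\delta=C(\rho^24^{-J}+\eta).$$
The final body thus lies between $(1+\delta)^{-1}K$ and $(1+\delta)K$. We have used at most $C2^J$ rounds and $C2^J\rho^{1-n}$ operations.

For bounded $r$, the convex hull of a $c\sqrt\varepsilon$-net already gives the result, after a dilation. Otherwise take the largest $J$ with $C2^J\le r$, and put $\rho=c_2r\sqrt\varepsilon$ with $c_2$ small. If $r\le\varepsilon^{-1/6}$, then $\eta\le c_2^3\varepsilon$. If $K=D$, then $\eta=0$ and we only need $r\le\varepsilon^{-1/2}$. In both cases $(1+\delta)^2\le1+\varepsilon$, and a dilation completes the proof. $\square$

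**Remark:** For every body as in Theorem 10 we get
$$c(K)\,\varepsilon^{-1/2}\le\nu(K,\varepsilon)\le C(K)\,\varepsilon^{-(2n-1)/6}.$$
The upper bound is a power saving over the classical one for all $n\ge3$. We have not determined the order of $\nu(K,\varepsilon)$ for a general smooth body when the number of rounds is unrestricted.

## 6 Obstructions

The two results of this section follow the same plan. We define *tame* operations, and use Lemma 5 to show that an operation followed only by tame ones is itself tame. All operations are then tame, and Lemma 5 contradicts $K_0=\emptyset$.

**Theorem 11** *For $m\ge2$,*
$$\nu(D_m\times D_m,\varepsilon)\ge(c/\varepsilon)^{(m-1)/24},\qquad\text{whereas}\qquad\nu\big(D_m\times D_m\times[-1,1],\varepsilon\big)\le Cm\log(1/\varepsilon).$$

**Proof:** For the second estimate, start from the square $[0,e_1]\times[0,e_1]\subset\mathbb R^m\times\mathbb R^m$. Carry out the proof of Lemma 7 in each factor, using the last dimension as working space. Then add two distant points of the last axis, and cut at heights $\pm1$.

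For the first estimate, use the norm $\|(x_1,x_2)\|=\max(|x_1|,|x_2|)$. Define $\alpha,\delta,\kappa$ by
$$\delta=\alpha^4/64,\qquad\kappa=\alpha^2\delta/16,\qquad\varepsilon=\kappa^4/300,$$
so that $\alpha=C\varepsilon^{1/24}$. We may assume $\alpha\le1$. Suppose that there is a construction of length $N<(c/\alpha)^{m-1}$, with $c$ small.

Write each half-space as $\{b(x)\le1-\gamma\}$, where $b(x)=(b_1,x_1)+(b_2,x_2)$ and $|b_1|+|b_2|=1$. Put $\mu=\min(|b_1|,|b_2|)$. Call the cut *tame* if $\gamma\le\alpha^2(\delta+\mu)/16$. Call the addition of $p$ *tame* if $\|p\|\le1+\delta$.

Each operation determines at most one direction in each factor, namely that of $b_i$ or of $p_i$. Say that a unit vector of a factor is *$s$-free* if it is at distance at least $s$ from all the directions determined in that factor. Comparing measures of caps shows that
$$\text{for }\rho\le1,\text{ there is an }\alpha\rho\text{-free vector within distance }\rho\text{ of any unit vector.}\tag{7}$$

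Assume that all operations after time $t$ are tame. Let $z=(z_1,z_2)$ be a pair of unit vectors such that:

- one of $z_1,z_2$ is $\alpha$-free and the other is $(\alpha\sqrt\delta/2)$-free;
- $z_2$ is $(\alpha^2/4)$-free.

Note that $\alpha\ge\alpha^2/4\ge\alpha\sqrt\delta/2$. If $z_i$ is the $\alpha$-free vector, then every later cut satisfies
$$1-b(z)\ge|b_i|\frac{\alpha^2}2+(1-|b_i|)\frac{\alpha^2\delta}8\ge\frac{\alpha^2(\delta+\mu)}8 .$$
Its half-space therefore contains the ball of radius $\kappa$ around $z$. For the function $a(x)=1-(z_2,x_2)$, every later point satisfies
$$a(p)\ge1-(1+\delta)(1-\alpha^4/32)\ge\delta\ge\kappa(1+\|p-z\|).$$
So Lemma 5 applies at $z$, with $\Lambda=3$. Such pairs $z$ exist by (7), hence $K_t\ne\emptyset$ and $t\ge1$. We show that operation $t$ is tame.

Suppose that it adds a point with $\|p\|>1+\delta$. By symmetry we may assume $\|p\|=|p_1|$. By (7), choose an $(\alpha\sqrt\delta/2)$-free vector $z_1$ within $\sqrt\delta/2$ of $p_1/|p_1|$, and an $\alpha$-free vector $z_2$. Then
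$$(z_1,p_1)-1\ge\|p\|(1-\delta/8)-1\ge\tfrac38\,\delta\|p\|.$$
Lemma 5, 1), applied to $a'(x)=1-(z_1,x_1)$, bounds the left side by $12\varepsilon\kappa^{-2}\|p\|$. This is a contradiction.

Suppose that it is a cut with $\gamma>\alpha^2(\delta+\mu)/16$. By symmetry we may assume $\mu=|b_2|$. Write $b_i=|b_i|u_i$ with $|u_i|=1$. Choose an $(\alpha^2/4)$-free vector $z_2$ within $\alpha/4$ of $u_2$, and an $\alpha$-free vector $z_1$. The point $x'=(u_1,z_2)\in P$ satisfies $a(x')=0$ and
$$b(x')\ge1-\mu\alpha^2/32>1-\gamma+\kappa .$$
So $x'$ is at distance more than $\kappa$ from $K_t$. Lemma 5, 2) bounds this distance by $144\varepsilon\kappa^{-3}<\kappa$, again a contradiction.

By backward induction all operations are tame, and the case $t=0$ gives $K_0\ne\emptyset$, which is false. $\square$

**Remark:** By [B-N], $D_m\times D_m$ is within $1+\varepsilon$ of a projection of a polytope with $Cm\log(1/\varepsilon)$ facets. Fixing a small $\varepsilon$, we obtain projections of polytopes with $O(m)$ facets whose approximation within a fixed factor requires $e^{cm}$ operations. So Lemma 1 has no converse, even an approximate one.

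The last result shows that some regularity assumption is necessary in Theorem 10.

**Theorem 12** *With the supremum taken over all centrally symmetric convex bodies of $\mathbb R^n$,*
$$c(n)\,\varepsilon^{-(n-1)/2}\le\sup_K\nu(K,\varepsilon)\le C(n)\,\varepsilon^{-(n-1)/2}.$$

**Proof:** Here constants depend on $n$. By [B-I], a convex body contained in $D$ is within Hausdorff distance $\varepsilon$ of a polytope with $C\varepsilon^{-(n-1)/2}$ vertices. Together with John's theorem, this gives the upper bound. For $n=2$ the lower bound is contained in Theorem 8. Let $d=n-1\ge2$, and let $\varepsilon$ be small.

*A model configuration.* Let $A\subset S^{d-1}$ be the set of vertices of a regular simplex centred at $0$, and put $\lambda=d+1$. In $\mathbb R^d\times\mathbb R$ consider the points
$$X_\xi=(\xi,\tfrac12)\quad(\xi\in\pm A),\qquad X'_\xi=(\lambda\xi,\lambda-\tfrac12)\quad(\xi\in A),$$
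and the affine functions
$$a_\xi(x,y)=y-(\xi,x)+\tfrac12\quad(\xi\in\pm A),\qquad a'_\xi(x,y)=y-\lambda(\xi,x)+\lambda-\tfrac12\quad(\xi\in-A).$$
Whenever the symbols are defined, $a_\xi(X_\zeta)=1-(\xi,\zeta)$, while $a_\xi(X'_\zeta)$ and $a'_\xi(X_\zeta)$ equal $\lambda(1-(\xi,\zeta))$. Also
$$a'_\xi(X'_\zeta)\ge2\lambda-1-\lambda^2/d=(d^2-d-1)/d>0 .$$
Thus all the functions are non-negative at all the points, and $a_\xi(X_\xi)$, $a_\xi(X'_\xi)$, $a'_\xi(X_\xi)$ vanish.

The simplex $\operatorname{conv}A$ has inradius $1/d$, and $-A\subset d\operatorname{conv}A$. Hence
$$\lambda\max_{\zeta\in A}(\zeta,u)\ge\max_{\xi\in\pm A}(\xi,u)+|u|/d\qquad(u\in\mathbb R^d),\tag{8}$$
and the same holds with $-A$ in place of $A$ on the left.

*The body.* Let $h=\sqrt{2\varepsilon/\varepsilon'}$, where the small constant $\varepsilon'$ is fixed below. For $w\in C_0h\mathbb Z^d\cap D_d$, put
$$T_w(x,y)=\big(w+hx,\ \tfrac12|w|^2+h(w,x)+h^2y-1\big).$$
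Let $K$ be the convex hull of all points $\pm T_wX$, where $X$ is a model point.

Let $a$ be a model function. We check that $a\circ T_w^{-1}\ge0$ on $K$. With $g=(w'-w)/h$,
$$T_w^{-1}T_{w'}(x,y)=\big(g+x,\ \tfrac12|g|^2+(g,x)+y\big).$$
So $a\circ T_w^{-1}$ is non-negative at the points $T_{w'}X$ if $C_0$ is large. At the points $-T_{w'}X$, the function $h^2a\circ T_w^{-1}$ equals
$$2-|w'|^2+\tfrac12|w+w'|^2+O(h)>0.$$
At the origin, the same function is at most $2$. Therefore, if $K\subset P\subset(1+\varepsilon)K$, then $T_w^{-1}P$ contains the model points, and all model functions are at least $-\varepsilon'$ on it.

*Local operations.* Consider a construction of such a $P$, written in the coordinates given by $T_w^{-1}$. Fix a large constant $M$. Call an operation *local to $w$* if it adds a point with $|p|\le M$, or if it cuts by a half-space
$$\{(u,x)+vy\le\beta\},\qquad|u|^2+v^2=1,\tag{9}$$
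with $v<-1/M$.

In the original coordinates, the horizontal position of such a point, or the slope of such a hyperplane, is within $Mh$ of $w$. So an operation is local to a bounded number of indices $w$. There are at least $ch^{-d}\ge c'\varepsilon^{-d/2}$ indices. It is therefore enough to show that each $w$ has a local operation.

Suppose that some $w$ has none, and work in its coordinates. Fix a small constant $\kappa$. Call a cut *tame* if its half-space contains all the balls $X_\xi+\kappa D$. Call the addition of $p$ *tame* if $a_\xi(p)\ge2\kappa(1+|p-X_\xi|)$ for all $\xi\in\pm A$.

Assume that all operations after time $t$ are tame. If $\varepsilon'$ is small, Lemma 5 applies at each $X_\xi$, with $a=a_\xi/2$ and with $\varepsilon'$ in place of $\varepsilon$. So $t\ge1$, and for some $C_1=C_1(\kappa)$:

- $a'_\xi(q)\ge-C_1\varepsilon'(1+|q|)$ for all $q\in K_t$ and $\xi\in-A$;
- $X'_\xi$ is within $C_1\varepsilon'$ of $K_t$ for all $\xi\in A$.

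Suppose that operation $t$ adds $p=(x,y)$, so that $|p|>M$. Put $E=\lambda+C_1\varepsilon'(1+|p|)$. By the first property and (8), for every $\xi\in\pm A$ the number $s=y-(\xi,x)$ satisfies $s+E\ge|x|/d$. Hence
$$|p|\le|s|+2|x|\le(2d+1)(s+E)+E .$$
If $M$ is large and $\varepsilon'$ is small, this gives $a_\xi(p)\ge s\ge|p|/(4d+2)$. So the operation is tame, provided that $\kappa$ is small in terms of $d$.

Suppose that operation $t$ is the cut (9), so that $v\ge-1/M$. By the second property and (8), for every $\xi\in\pm A$,
$$\beta\ge(u,\xi)+\tfrac12v+|u|/d+dv-C_1\varepsilon' .$$
For large $M$ we have $|u|/d+dv\ge1/(2d)$. So the cut is tame if $\kappa\le1/(4d)$ and $\varepsilon'$ is small.

We fix $M$ and $\kappa$ in terms of $d$, and then $\varepsilon'$. By backward induction all operations are tame, and Lemma 5 gives $K_0\neq\emptyset$. This contradiction completes the proof. $\square$
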